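# Knowing Roughly What Matters:

Claude

*Autonomous unpublished manuscript*

## Learning Decision Trees from Adversarially Degraded Relevance Information

**Abstract**

Greiner, Grove and Kogan showed that decision trees are easy to learn when each example indicates which attributes were needed to classify it. Their algorithms tolerate random two-sided errors in these indications only at polynomially small rates. We show that any constant advantage over guessing suffices, with no model of the errors. Suppose that each instance comes with marks on some of its attributes. A relevant attribute is left unmarked with probability at most $\mu$, and an irrelevant one is marked with probability at most $\nu$. The errors may depend on the instance and may be arbitrarily correlated. Whenever $\mu+\nu<1$, trees with $s$ leaves can be properly learned, under any distribution and any label noise, in time polynomial in $s^{\kappa}$ and the other parameters, where $\kappa=(1-\nu)/(1-\mu-\nu)$. One noisy bit of relevance information per example is enough. For $\mu\le 1/2$, we prove that the exponent is optimal for statistical-query algorithms, up to a constant factor, until it reaches the exponent attainable with no marks. We then (1) tolerate a constant fraction of malicious examples; (2) determine, up to a polynomial, the cost of hiding the unmarked values; and (3) show that the main result cannot extend to DNF formulae unless juntas are learnable.

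**Keywords:** irrelevant values, feature feedback, decision trees, learnability, Massart noise, statistical queries

# 1 Introduction

A doctor receives a patient's full laboratory report, consults a few of its entries, and reaches a diagnosis. Which entry she consults next depends on those she has already read. Afterwards she underlines the entries that she remembers using. A student who wants to learn her procedure has an archive of these underlined reports.

If the underlining is exact, each report displays one path of the doctor's decision tree, and the student need only assemble the paths. This is the observation of Greiner, Grove and Kogan [GGK97]. Real underlining is not exact, and its errors are not those of a communication channel. The doctor may forget routine tests and underline alarming values that played no part. She may do so more often for some patients than for others, and on a busy day she may get a whole report wrong.

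Greiner, Grove and Kogan anticipated this. They expected the link between the records and true relevance to resist clean modeling, and they asked for learners that withstand as many kinds of corruption as possible. This paper gives such a learner for decision trees. We assume only that, for each patient, an entry that was used is noticeably more likely to be underlined than an entry that was not. From this assumption the doctor's paths can be reconstructed exactly, except for a set of small total probability, in polynomial time.

Section 2 defines the model. Section 3 gives the algorithm and a matching lower bound. Section 4 treats malicious examples, records that omit the unmarked values, and DNF formulae. The proofs are in the Appendix.

**Motivation and Related Work:** From ordinary examples, the best known distribution-free algorithm for $s$-leaf trees on $n$ attributes takes time $n^{O(\log s)}$ [EH89, Blu92]. Polynomial time is impossible under a subexponential hardness assumption for learning with errors [Var26]. It is possible with membership queries [Bsh95], but an archive cannot be queried.

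In [GGK97], the values of unmarked attributes are hidden. Degradation of both kinds is tolerated there at rates of order $n^{-1/k}$, at a cost exponential in $k$. The errors must be independent, and omissions must be rarer still on negative examples. Constant omission rates are handled only for terms of logarithmic length, when no irrelevant value is shown. Our main theorem lets the learner see all the values. Section 4.2 returns to hidden values and proves that this difference is unavoidable for deep trees.

Noisy population recovery [DRWY12] can reconstruct the distribution of the relevant sets when marks are flipped independently. It takes polynomial time when the rate is known [DST16], and quasi-polynomial time when each attribute has its own unknown rate [LZ17]. These methods invert a product channel, and our model has no such channel. Other work on annotator rationales and feature feedback [ZEP07, PD17, DDRS18, DS20] considers different concept classes or interactive protocols. We know of no earlier polynomial-time algorithm for decision trees that tolerates constant-rate, instance-dependent errors of both kinds in relevance information.

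Our noise condition is the analogue, for marks, of the bounded label noise of [Slo88, MN06]. Like [DGT19], we use the fact that such a condition survives conditioning on the instance. Our outer loop is the covering method of [Riv87]. Earlier analyses of top-down tree growing rely on a weak-learning hypothesis [KM99] or on the uniform distribution [BLT20], and ours needs neither. The first lower bound adapts the Fourier argument of [Kea98, BFJ+94].

# 2 Framework

Instances $x\in\{0,1\}^n$ are drawn independently from an unknown distribution $P$. The target is a decision tree $T$ with at most $s$ leaves, where $2\le s\le 2^n$. It tests no attribute twice on the way to a leaf.

A *path* of $T$ is the conjunction of the literals leading to a leaf. Every instance satisfies exactly one path. The attributes of that path are *relevant* to the instance, and the others are *irrelevant* to it.

**Model of Degradation:** An example consists of an instance, its label, and a set of marked attributes.

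**Definition 1 ("Degrader")** *A $(\mu,\nu)$-degrader assigns to each instance $x$ a distribution over sets of marked attributes, such that for every $x$ and every attribute $i$:*

1. *if $i$ is relevant to $x$, it is left unmarked with probability at most $\mu$;*
2. *if $i$ is irrelevant to $x$, it is marked with probability at most $\nu$.*

Only these marginal probabilities are constrained. The degrader may be chosen with knowledge of $T$, $P$ and the learning algorithm. The learner knows only the bounds.

Sometimes a lower bound $\mu_0$ on the probability in (1) is also known. Unless we say otherwise, $\mu_0=0$. We write

$$\gamma=1-\mu-\nu,\qquad \kappa=\frac{1-\mu_0-\nu}{\gamma}=1+\frac{\mu-\mu_0}{\gamma}.$$

We always assume $\gamma>0$. Otherwise the degrader could mark every attribute independently with probability $1-\mu$, and the marks would carry no information.

**Performance Criterion:** The error of a hypothesis is the probability that it mislabels a complete, unmarked instance drawn from $P$. A PAC learner must achieve error at most $\epsilon$ with probability at least $1-\delta$. It is *proper* if it returns a tree with at most $s$ leaves.

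A *statistical-query* learner [Kea98] does not see examples. It names $[-1,1]$-valued functions of an example, including its marks, and receives their expectations to within a tolerance $\sigma$.

**Notation:** Logarithms are to base 2. A *cell* $C$ is a partial assignment, identified with the set of instances extending it. An attribute $i$ that $C$ leaves *free* divides $C$ into two *halves*, according to the value of $x_i$.

Given a sample and a parameter $k$, a cell is *populated* if at least $k$ examples lie in it. For such a cell, $\hat r_i(C)$ is the fraction of the first $k$ of these examples in which $i$ is marked.

# 3 Learning Decision Trees from Degraded Marks

## 3.1 The Algorithm

With exact marks, one can split on any attribute that is always marked [GGK97]. Under degradation, the root no longer stands out. An attribute that is relevant to only a $1/\kappa$ fraction of the instances can be marked just as often.

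Our algorithm does not try to identify the root. It accepts wrong splits and bounds the damage that they do. The rule is to split on an attribute that is frequently marked *in both of its halves*. The second half matters because an attribute can be relevant to many instances and yet be irrelevant whenever it takes its rare value.

```
Algorithm RECOVER
  Let Π = {}
  Repeat R times:
    Draw M new examples; discard those that satisfy a member of Π
    Call GROW( the cell of all instances )
  Return Π

Procedure GROW( C: cell )
  If C is not populated, Return
  If some free attribute i has an unpopulated half,
     or has r̂_i ≥ 1 − μ − ξ in both of its halves
  Then pick any such i, and call GROW on each of its halves
  Else add to Π the conjunction of those literals of C
       whose attributes i have r̂_i(C) ≥ 1 − μ − ξ
```

Figure 1: Recovering the paths of the target tree

With $L=\kappa\log s$, the parameters are

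$$\xi=\frac{\gamma}{4L},\qquad \tau=\frac{s^{-\kappa}}{16n(L+2)},\qquad R=\Big\lceil 2(L+2)\ln\frac1\epsilon\Big\rceil,$$

$$k=\Big\lceil \xi^{-2}\Big(2n+\ln\frac R\delta\Big)\Big\rceil,\qquad M=\Big\lceil\frac{2k}{\tau\epsilon}\Big\rceil. \tag{1}$$

To see why this works, follow a random instance down the tree that GROW builds. Each step reveals some number of bits about the instance. We prove that, in *any* tree, the steps on attributes relevant to the instance reveal at most $\log s$ bits on average. The two-sided rule makes these bits roughly a $1/\kappa$ fraction, or more, of all the bits revealed. So the process ends after about $\kappa\log s$ bits, in a cell of probability about $s^{-\kappa}$. It can end in a populated cell only if that cell lies inside one leaf of $T$. There, averaging the marks removes the noise.

**Theorem 1** *For every target with at most $s$ leaves, every distribution and every $(\mu,\nu)$-degrader,* RECOVER *returns, with probability at least $1-\delta$, a set of paths of the target whose total probability is at least $1-\epsilon$. It ignores the labels, uses*

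$$\frac{s^{\kappa}}{\epsilon}\cdot\mathrm{poly}\Big(n,\ \frac1\gamma,\ \log\frac1{\epsilon\delta}\Big)$$

*examples, and spends time $\mathrm{poly}(n,s)$ on each. Consequently, decision trees are properly PAC-learnable within these bounds.*

*If the labels are arbitrary, then $O((s+\log(1/\delta))/\epsilon^2)$ further examples yield, with probability at least $1-2\delta$, a tree with at most $s$ leaves whose error exceeds that of $T$ by at most $2\epsilon$.*

For example, if every mark may be wrong a quarter of the time, the dependence on $s$ is $s^{3/2}$. Two other cases deserve mention.

- *One bit per example.* Suppose the teacher comments on just one uniformly random attribute of each instance. She says whether it is relevant, and errs with an instance-dependent probability of at most $\beta<1/2$. Mark that attribute if she says yes. Then $1-\mu_0=1/n$, $1-\mu=(1-\beta)/n$ and $\nu=\beta/n$. Thus $\kappa=(1-\beta)/(1-2\beta)$, and learning takes polynomial time for every fixed $\beta$.
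- *A known omission rate.* If $\mu_0=\mu$, then $\kappa=1$. Learning is then polynomial even when $\gamma$ is only $1/\mathrm{poly}(n)$.

RECOVER can also be run with statistical queries. Their number and their inverse tolerance are both at most $s^\kappa\,\mathrm{poly}(n,1/\gamma,1/\epsilon)$.

## 3.2 The Exponent Is Optimal

One might suspect that the exponent $\kappa$ comes from GROW's careless choice of splits. The next theorem shows that no statistical-query learner does substantially better. This includes learners that use the labels and the joint distribution of the marks.

**Theorem 2** *Let $0<\mu\le 1/2$, $\kappa\ge 15$ and $n=s\ge 2^{24}$. Suppose that a learner makes $q$ statistical queries of tolerance $\sigma$, and achieves error at most $1/4$ with probability at least $1/2$, for every target, distribution and $(\mu,\nu)$-degrader. Then*

$$q/\sigma\ \ge\ s^{\,\Omega(\min\{\kappa,\ \log s\})}.$$

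Without any marks, trees can be learned by statistical queries in time $n^{O(\log s)}$ [Blu92, Kea98]. For any fixed $0<\mu\le 1/2$ and $n=s$, the statistical-query complexity is therefore $s^{\Theta(\min\{\kappa,\log s\})}$. In particular, marks whose advantage $\gamma$ is below $1/\log s$ improve the exponent by at most a constant factor. We claim this lower bound only for statistical queries.

# 4 Extensions: Malicious Examples, Hidden Values, DNF

## 4.1 Malicious Examples

Suppose now that each example is replaced, with probability $\eta$, by a draw from a fixed but arbitrary distribution over instances, labels and marks. This is a stationary form of malicious noise [KL93]. No result is given in [GGK97] for malicious examples of both classes, even when the other examples are exact.

Such an adversary can cheaply spoil the rare half of a correct split, so we use a one-sided rule. The algorithm ROBUST runs in rounds like RECOVER and builds a decision list. Each round discards the examples covered by earlier rules. At a populated cell $C$, it splits on any free attribute with $\hat r_i(C)\ge 1-\mu-\gamma/4$. If there is none, it appends a rule giving $C$ the majority label of its first $k$ examples.

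**Theorem 3** *Let the target have depth at most $d$ and at most $s\le 2^d$ leaves, and let the non-malicious examples be correctly labeled. For every $(\mu,\nu)$-degrader,* ROBUST *achieves error at most $2\epsilon+144\eta/\gamma$ with probability at least $1-\delta$. Its running time is*

$$\Big(\frac{3d}{\log s}\Big)^{O(\gamma^{-1}\log s)}\cdot\mathrm{poly}\Big(n,\ \frac1\epsilon,\ \log\frac1\delta\Big).$$

For constant $\gamma$, this is polynomial when $d=O(\log n)$, and quasi-polynomial for all trees. Without marks, we know of no quasi-polynomial algorithm that achieves error $O(\eta)$, even for conjunctions.

## 4.2 Hidden Values

We now return to the records of [GGK97], which *show* the values of the marked attributes and *hide* the rest. Labels are correct in this subsection.

Arbitrary correlations are now fatal. If the target is a parity of $\lceil1/\mu\rceil$ uniform bits, hiding one of them at random makes it indistinguishable from its negation. We therefore call a degrader *conditional* if the bounds of Definition 1 hold for each attribute even after conditioning on which of the other attributes are shown. Independent degradation is conditional, including when its rates are unknown and depend on the attribute and the instance.

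A *context* $(C,H)$ consists of a cell $C$ and a set $H$ of free attributes. A record matches it if the record shows all of $C$ and hides all of $H$. Populated contexts are defined as for cells. An attribute outside $C$ and $H$ is *expected* if it is hidden in at most a $\mu+\gamma/4$ fraction of the first $k$ matching records.

```
Procedure EXPLORE( C, H )        /* first called with both empty */
  If (C, H) is not populated, Return
  If some attribute i is expected in (C, H)
  Then call EXPLORE on (C + [x_i=0], H), (C + [x_i=1], H), (C, H + i)
  Else output C, provided that
         no attribute is expected in (C, {}), and
         each attribute i of C is expected in (C − i, {})
```

Figure 2: Recovering paths when unmarked values are hidden

**Theorem 4** *Let the target have depth at most $d$, and put $A=s/(\epsilon(1-\mu)^d)$. Under any conditional $(\mu,\nu)$-degrader,* EXPLORE *yields a proper PAC learner that uses*

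$$O\big(A^{1+2\nu/\gamma}\,\gamma^{-2}\,(n+\log(1/\delta))\big)$$

*records, and time polynomial in this number.*

Trees of logarithmic depth are thus learnable in polynomial time, in the original model of attribute degradation, for all constants with $\mu+\nu<1$. Once the rates may depend on the instance, the dependence on depth is necessary.

**Theorem 5** *Let $d$ be even and $0<\mu<1$. Any learner needs at least $(1-\mu)^{-d/2}/3$ records to learn trees of depth $d$ with at most $d^2$ leaves, to error less than $\mu/2$ with probability at least $2/3$. This holds even if $\nu=0$ and omissions are independent given the instance.*

For constant $\gamma$, polynomial-time learning of polynomial-size trees is therefore possible exactly when $\mu d=O(\log n)$. Comparing with Theorem 1, the obstacle for deep trees is the loss of the *values*. The loss of reliable relevance information can be repaired.

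## 4.3 DNF Formulae

With exact relevance information, DNF formulae are as easy to learn as trees. Adversarial degradation separates the two classes.

Following [GGK97], the relevant attributes of a positive example are those of a satisfied term, which the teacher may choose at random. Those of a negative example must suffice to falsify the formula. The bounds of Definition 1 apply given the instance and the teacher's choice. A *$j$-junta* is a function of only $j$ of the attributes.

**Theorem 6** *Let $0<\nu\le 1/2$ and $c=\lceil1/\nu\rceil$. PAC-learning $j$-juntas on $n$ attributes from ordinary examples reduces to PAC-learning DNF formulae with at most $(2c)^j+2cn$ terms on $cn$ attributes under a $(0,\nu)$-degrader, with all values visible.*

So a polynomial-time DNF learner for any constant $\nu>0$ would learn $(\log n)$-juntas in polynomial time. This is impossible with statistical queries [BFJ+94], and it is impossible for all algorithms under the assumption of [Var26]. Even $\nu=n^{-o(1)}$ would give polynomial-time learning of juntas of unbounded size.

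# 5 Conclusion

Relevance information need not be accurate, calibrated or independent to make decision trees learnable. Any constant advantage over guessing suffices, and the advantage determines the exponent of the running time. The property of trees that we use is that every cell not contained in a leaf has a free attribute relevant to all of its instances. DNF formulae lack this property, and Theorem 6 shows the consequence.

Two questions remain open. Can Theorem 3 be made polynomial for trees of every depth? And can the dependence on depth in Theorem 4 be removed when the unknown rates depend on the attribute alone?

# A Proofs

We begin with two observations about the target.

**(O1)** *If a cell $C$ does not imply a path of $T$, then some free attribute is relevant to every instance in $C$.* Follow the values of $C$ down from the root, and take the first free attribute tested.

**(O2)** *From a nonempty set $\Pi$ of paths of $T$, one can build a tree with one leaf for each $t\in\Pi$, reached by all instances satisfying $t$.* If $|\Pi|>1$, some attribute occurs in all the paths of $\Pi$ and with both values, for instance the one tested at their deepest common node. Split on any such attribute and recurse.

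Now let $G$ be any decision tree that repeats no attribute on a route from the root, and let $Q$ be any distribution. The nodes of $G$ are cells. The *surprise* of a step from $C$ to its half $C'$ is $\log(Q(C)/Q(C'))$. Let $S(x)$ be the total surprise of those steps on the route of $x$ whose attributes are relevant to $x$ in the target $T$.

**Lemma 1** $\ \mathbf E_{x\sim Q}\,S(x)\le\log s$.

**Proof:** For each path $t$ of $T$, define a random walk down $G$. At a node testing an attribute of $t$, the walk follows the value given by $t$. At any other node $C$, it moves to the half $C'$ with probability $Q(C')/Q(C)$, or arbitrarily if $Q(C)=0$. Let $\pi_t(Z)$ be the probability that the walk ends at the leaf $Z$.

Suppose that $Q(x)>0$, that $x$ satisfies $t$, and that $x\in Z$. Then $Q(Z)$ is the product of the ratios $Q(C')/Q(C)$ over all steps on the route of $x$. Also, $\pi_t(Z)$ is the same product over the irrelevant steps. Hence $2^{S(x)}=\pi_t(Z)/Q(Z)$, and

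$$\mathbf E\,2^{S}=\sum_t\sum_{Z:\,Q(Z)>0}Q(t\cap Z)\,\frac{\pi_t(Z)}{Q(Z)}\ \le\ \sum_t\sum_Z\pi_t(Z)\ \le\ s.$$

Jensen's inequality completes the proof. ∎

Consider one round of RECOVER or ROBUST. Let $u$ be the probability that an example is not yet covered, and let $Q$ be the distribution of an uncovered example. Conditioned on such an example lying in $C$, let $r_i(C)$ be the probability that $i$ is marked, and let $\rho_i(C)$ be the probability that $i$ is relevant.

We call the round *accurate* if both of the following hold.

- **(A1)** For every populated cell $C$ and every $i$, we have $|\hat r_i(C)-r_i(C)|\le\xi$. The same bound holds for the frequency of positive labels.
- **(A2)** If $u\ge\epsilon$, then every cell with $Q(C)\ge\tau$ is populated.

**Lemma 2** *If $\xi\le1/4$ and $k,M$ are given by (1), then all $R$ rounds are accurate with probability at least $1-\delta$.*

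**Proof:** Condition on the earlier rounds, and extend this round's sample to an infinite independent sequence. For a cell of positive probability, the first $k$ uncovered examples in it are independent draws from $Q$ conditioned on that cell. By Hoeffding's inequality, each of its $n+1$ estimates fails with probability at most $2e^{-2k\xi^2}$.

A cell as in (A2) receives at least $2k$ of the $M$ examples in expectation. By the Chernoff bound, it is unpopulated with probability at most $e^{-k/4}\le e^{-2k\xi^2}$.

There are at most $4^n$ cells, and $4^n(2n+3)e^{-2k\xi^2}\le\delta/R$. ∎

**Proof of Theorem 1:** Assume that every round is accurate. Whether an example is covered depends only on its instance, so Definition 1 applies under $Q$.

*Every output is a path.* Suppose that GROW produces output at $C$. Then both halves of every free attribute are populated. If $C$ implied no path, the attribute from (O1) would have $r_i\ge1-\mu$ in both halves, and by (A1) GROW would have split. So $C$ implies a path $t$.

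The attributes of $t$ have $\hat r_i(C)\ge1-\mu-\xi$. All others have $\hat r_i(C)\le\nu+\xi<1-\mu-\xi$. The output is therefore exactly $t$, which covers all of $C$.

*Every round makes progress.* Suppose $u\ge\epsilon$, and let $G$ be the tree of recursive calls. Call an internal node a *trim* if one of its halves is unpopulated, and a *split* otherwise. For either half $C'$ of a split on $i$,

$$1-\mu-2\xi\ \le\ r_i(C')\ \le\ (1-\mu_0)\rho_i(C')+\nu\big(1-\rho_i(C')\big)\ =\ \nu+\kappa\gamma\,\rho_i(C').$$

Hence $\rho_i(C')\ge\rho$, where $\rho=(1-\frac1{2L})/\kappa$.

Let $W(x)$ be the total surprise of the split steps on the route of $x$. Summing over the splits $C$, with their attributes $i$ and halves $C'$, gives

$$\mathbf E\,S\ \ge\ \sum_{C,\,C'}Q(C')\,\rho_i(C')\log\frac{Q(C)}{Q(C')}\ \ge\ \rho\,\mathbf E\,W.$$

By Lemma 1, and because $L\ge1$, we get $\mathbf E\,W\le L/(1-\frac1{2L})\le L+1$. Markov's inequality then gives

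$$\Pr[\,W<L+2\,]\ \ge\ \frac1{L+2}.$$

It remains to account for the trims. Put $\theta=2^{-(L+3)}$, so that $n\tau/\theta=1/(2(L+2))$. Say that $x$ is *spilled* if its route steps from a cell of probability at least $\theta$ into an unpopulated half. By (A2), such a cell has at most one unpopulated half, which carries at most a $\tau/\theta$ fraction of its probability. Routes have at most $n$ steps, so $x$ is spilled with probability at most $1/(2(L+2))$.

Suppose that $W(x)<L+2$ and $x$ is not spilled. We show by induction that every cell on its route has probability at least $\theta$. If this holds up to some cell, then the next cell is populated. Each trim taken up to that next cell kept at least a $1-\tau/\theta$ fraction of the probability. The splits together kept at least a $2^{-(L+2)}$ fraction. So the next cell has probability at least

$$2^{-(L+2)}(1-n\tau/\theta)\ \ge\ \theta.$$

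The route therefore ends in a populated cell, where GROW produces output.

Thus the round covers at least a $1/(2(L+2))$ fraction of the uncovered probability. After $R$ rounds, $u\le\epsilon$.

*Complexity.* The sample size is $RM$, which has the stated form because $L\le n/\gamma$. Each example is compared with at most $s$ paths. It then passes through at most $n+1$ cells, at a cost of $O(n)$ in each.

*Labels.* Apply (O2) to $\Pi$. Giving each leaf the label of its path produces a tree that differs from $T$ with probability at most $\epsilon$. If the labels are correct, they can be read from the examples already drawn. Otherwise, label each leaf by majority vote on the further examples. This minimizes the empirical error over at most $2^s$ labelings. By Hoeffding's inequality and a union bound, the result is within $\epsilon$ of the best labeling with probability at least $1-\delta$. ∎

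**Implementation with statistical queries:** Use tolerance $\tau\epsilon\xi/4$. Declare $C$ populated if the estimated probability of an uncovered example in $C$ is at least $\tau\epsilon/2$, and compute $\hat r_i(C)$ as a ratio of two estimates. Then (A1) and (A2) hold. Populated cells have probability at least $\tau\epsilon/4$. So a round visits $O(n/(\tau\epsilon))$ cells, and it makes $O(n)$ queries at each.

**Proof of Theorem 2:** Let $\ell=\lfloor(\log s)/3\rfloor$ and $N=2^\ell-1$. Let $m$ be the largest power of two not exceeding $\min\{(\kappa+1)/2,\ \ell\}$. Then $8\le m\le\ell$.

*Instances.* There are $m$ groups of attributes, indexed by $h\in\mathbb F_2^{\log m}$. Group $h$ has an independent uniform seed $w_h\in\mathbb F_2^\ell$. Its $N$ attributes are the inner products $\langle w_h,j\rangle$ for $j\ne0$. The other $n-mN$ attributes are constant and play no role.

*Targets.* A secret $J$ names one *key* attribute in each group. Let $z_h$ be the value of the key of group $h$, and put

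$$g(x)=\sum_h z_h\,h\ \in\ \mathbb F_2^{\log m}.$$

The tree $T_J$ first tests all the keys. It then tests the rest of group $g(x)$ in a fixed order, stopping early if the values seen in that group fit no seed. Its label is $\sum_hz_h \bmod 2$.

Below each of the $2^m$ key patterns there are $N-1$ levels, each with at most $2^\ell$ internal nodes. So $T_J$ has at most $2^m4^\ell\le s$ leaves. On instances of positive probability, the relevant attributes are the keys and the whole of group $g(x)$.

*Marks.* Consider the following experiment, which does not involve $x$. Choose $m/2$ groups uniformly at random and call them *dense*. Mark attributes independently, with probability $3/4$ in dense groups and $1/4$ in the others.

Next select a dense group $\Gamma$, using one of two rules.

- The first rule picks a uniform dense group. Its key is marked with probability $3/4$.
- The second rule picks uniformly among the dense groups with unmarked keys, or among all dense groups if there are none. Its key is marked with probability $(3/4)^{m/2}<1/2$.

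Mix the two rules so that the key of $\Gamma$ is marked with probability exactly $1/2$.

The experiment treats the groups symmetrically. So $\Gamma$ is uniform, and given $\Gamma$ the expected number of marked keys is still $m/2$. Each other key is therefore also marked with conditional probability $1/2$. The non-keys of $\Gamma$ are marked with probability $3/4$. Any other group is dense with probability $(m/2-1)/(m-1)$, so its non-keys are marked with probability $\frac12-\frac1{4(m-1)}$.

Finally, independently and with probability $1-2\mu$, mark everything in all the groups. Let $V$ be the resulting set of marks. Its distribution does not depend on $J$.

Given $x$, our degrader draws $V$ conditioned on $\Gamma=g(x)$. A relevant attribute is then unmarked with probability at most $\mu$. An irrelevant attribute is unmarked with probability at least

$$\mu\Big(1+\frac1{2m-2}\Big)\ \ge\ \mu\Big(1+\frac1{\kappa-1}\Big)\ =\ 1-\nu.$$

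So this is a $(\mu,\nu)$-degrader.

*Queries.* Let $D_J$ be the distribution of the example $(x,V,y)$. Let $D_0$ be the distribution in which $x$, $V$ and a uniform label $y$ are independent. The density of $D_J$ with respect to $D_0$ is

$$2\cdot\mathbf 1\Big[y=\sum_hz_h\Big]\cdot m\Pr[\Gamma=g(x)\mid V]\ =\ \sum_{a,b}c^J_{a,b}(V,y)\,\chi^J_{a,b}(x).$$

Here $a\in\mathbb F_2^{\log m}$, $b\in\mathbb F_2$, and

$$c^J_{a,b}=(-1)^{by}\,\mathbf E\big[(-1)^{\langle a,\Gamma\rangle}\mid V\big],\qquad \chi^J_{a,b}=\prod_{h:\ \langle a,h\rangle+b=1}(-1)^{z_h}.$$

The term with $(a,b)=(0,0)$ equals 1, and always $|c^J_{a,b}|\le1$. For every other pair $(a,b)$, the product involves at least $m/2$ groups. For uniform $J$, it is therefore uniform over at least $N^{m/2}$ distinct characters of the seeds.

Fix a query $\psi$. For each $V$ and $y$, Parseval's identity and the Cauchy–Schwarz inequality give

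$$\mathbf E_J\,\big|\mathbf E_x\,\psi(x,V,y)\,\chi^J_{a,b}(x)\big|\ \le\ N^{-m/4}.$$

Summing over the nonzero pairs yields $\mathbf E_J|\mathbf E_{D_J}\psi-\mathbf E_{D_0}\psi|\le2mN^{-m/4}$.

Fix the learner's random choices, and answer all its queries according to $D_0$. By Markov's inequality, all the answers are valid except for a $2mqN^{-m/4}/\sigma$ fraction of the secrets. The resulting hypothesis does not depend on $J$. The $N^m$ targets are distinct characters, so by Parseval's identity the hypothesis has error at most $1/4$ for at most four of them.

Averaging over the random choices, success probability $1/2$ requires

$$q/\sigma\ \ge\ \frac{N^{m/4}}{8m}\ \ge\ 2^{\ell m/8}.$$

Since $\ell=\Omega(\log s)$ and $m=\Omega(\min\{\kappa,\log s\})$, the theorem follows. ∎

**Proof of Theorem 3:** Put $K=\lceil16d/\gamma\rceil$, $K'=\lceil16(\log s)/\gamma\rceil$, and

$$B=\sum_{j\le K'}\binom Kj\ \le\ \Big(\frac{eK}{K'}\Big)^{K'}\ \le\ \Big(\frac{3d}{\log s}\Big)^{17(\log s)/\gamma}.$$

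Use $\xi=\gamma/8$, $\tau=1/(8B)$ and $R=\lceil\log(1/\epsilon)\rceil$, with $k$ and $M$ as in (1). This gives the stated running time. Assume that all rounds are accurate. Probabilities now refer to the corrupted distribution. Call a cell *dirty* if malicious examples make up more than a $\xi$ fraction of its probability under $Q$, and *clean* otherwise.

*Wrong rules.* Suppose a rule is created at a clean cell $C$. If $C$ implied no path, the attribute from (O1) would have

$$\hat r_i(C)\ \ge\ (1-\xi)(1-\mu)-\xi\ \ge\ 1-\mu-\gamma/4,$$

and ROBUST would have split. So $C$ implies a path. By (A1), at least a $1-2\xi$ fraction of its first $k$ labels are correct, so the rule is correct.

The regions newly covered by different rules are disjoint. Hence the rules created at dirty cells cover probability at most $\eta/\xi=8\eta/\gamma$ in total.

*Progress.* Suppose $u\ge\max\{\epsilon,64\eta/\gamma\}$. Let $G$ be the round's tree of calls, cut off at the first dirty cell on each route. At an internal node $C$ that splits on $i$,

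$$1-\mu-3\xi\ \le\ r_i(C)\ \le\ \xi+\nu+\rho_i(C),$$

so $\rho_i(C)\ge\gamma/2$. A route has at most $d$ relevant steps. Its expected length is therefore at most $2d/\gamma$.

Call one half of $C$ *light*, choosing it so that its conditional probability $p(C)$ is at most $1/2$. Both steps from $C$ have surprise at least $\log\frac1{1-p(C)}\ge p(C)$. Lemma 1 gives

$$\log s\ \ge\ \frac\gamma2\sum_CQ(C)\,p(C).$$

So the expected number of light steps is at most $2(\log s)/\gamma$.

By Markov's inequality, with probability at least $3/4$ a route has at most $K$ steps, of which at most $K'$ are light. At most $B$ leaves of $G$ have such routes. By (A2), the unpopulated ones among them have total probability at most $B\tau=1/8$. The dirty leaves have total probability at most $\eta/(u\xi)\le1/8$. Every other leaf receives a rule, so the round at least halves $u$.

After $R$ rounds, $u\le\max\{\epsilon,64\eta/\gamma\}$. The hypothesis thus differs from $T$ with probability at most $\epsilon+72\eta/\gamma$ under the corrupted distribution. If $\eta\le1/2$, its error under $P$ is at most twice this. For larger $\eta$ the claim is trivial. ∎

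**Proof of Theorem 4:** Use one round, with $\xi=\gamma/4$, $\tau=A^{-(1+2\nu/\gamma)}$, $k$ as in (1), and $\lceil2k/\tau\rceil$ records. There are $4^n$ contexts. As in Lemma 2, with probability at least $1-\delta$ all estimates in populated contexts are within $\xi$, and every context of probability at least $\tau$ is populated. Assume this.

Because the degrader is conditional, three facts hold in every populated context, for each attribute that the context does not mention.

1. If the attribute is relevant to every instance in $C$, it is expected.
2. If it is irrelevant to every instance in $C$, it is not expected.
3. If it is expected, it is hidden with probability at most $\mu+\gamma/2=1-\nu-\gamma/2$.

*Every output is a path.* The contexts in the final test contain a populated context, so they are populated. If $C$ implies no path, it fails the first condition, by (O1) and (1). If $C$ consists of a path and some extra literals, an extra literal fails the second condition, by (2). If $C$ is exactly a path, it passes both conditions, since each of its attributes $i$ is relevant throughout $C-i$.

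*Every likely path is output.* Let $t$ have probability at least $\epsilon/s$. Follow the calls that add $i$ to $C$ with the value given by $t$ when $i$ occurs in $t$, and add $i$ to $H$ otherwise. The probability $p$ of a context reached in this way satisfies

$$\frac{(1-\nu)^{|H|}}{A}\ \le\ p\ \le\ (1-\nu-\gamma/2)^{|H|}.$$

The lower bound counts only the instances satisfying $t$. The upper bound applies (3) at the earlier calls.

Together these bounds give $|H|\le2(1-\nu)(\ln A)/\gamma$. Since $\ln\frac1{1-\nu}\le\frac{\nu}{1-\nu}$, it follows that $p\ge A^{-1-2\nu/\gamma}=\tau$. So every context on this sequence is populated.

While $C\ne t$, the first attribute of $t$ missing from $C$ is expected, by (1), and the sequence continues. Once $C=t$, no attribute is expected, by (2), and $t$ is output.

The remaining paths have total probability at most $\epsilon$. Apply (O2), reading the labels from matching records. The contexts at each level of the recursion are disjoint events, and there are at most $n+1$ levels. So the running time is polynomial in the sample size. ∎

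**Proof of Theorem 5:** Let $q=d/2$, and name the attributes $x_1,\dots,x_q,x'_1,\dots,x'_q$. The tree tests them in order, and stops early only on seeing a second zero. It has $1+d+\binom d2\le d^2$ leaves.

Let $e_j$ be the instance whose only zero is $x_j$, and label it negative. Let $e'_j$ be the instance whose only zero is $x'_j$, and label it positive. All attributes are relevant to these instances and to the all-ones instance.

In the first of two worlds, the all-ones instance is negative, and the examples are generated as follows.

| Instance | Probability | Attributes hidden, each independently with probability $\mu$ |
|---|---|---|
| all ones | $w$ | $x_1,\dots,x_q$ |
| $e_j$ | $w(1-\mu)^j$ | $x_{j+1},\dots,x_q$ |
| $e'_j$ | $w(1-\mu)^{j-1}$ | $x'_j,\dots,x'_q$ |

The normalizing constant satisfies $1/w\le2\sum_{j\ge0}(1-\mu)^j$, so $w\ge\mu/2$. In the second world, the all-ones instance is positive, and primed and unprimed symbols are exchanged in the table.

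Consider the negative records.

- A record showing $x_j=0$ has probability $w(1-\mu)^j$ in both worlds.
- A record showing no zero, whose first hidden attribute is $x_j$, has probability $w(1-\mu)^{j-1}\mu$ in both worlds. It comes from the all-ones instance in the first world and from $e_j$ in the second.

In each case, $x_{j+1},\dots,x_q$ are hidden independently with probability $\mu$. The positive records match by symmetry.

The two worlds therefore differ only in the label of the complete all-ones record, which has probability at most $(1-\mu)^q$. A hypothesis with error less than $\mu/2$ labels the all-ones instance correctly, and so identifies the world. Doing this with probability $2/3$ requires the two distributions of samples to be at total variation distance at least $1/3$. This takes at least $(1-\mu)^{-q}/3$ records. ∎

**Proof of Theorem 6:** Let $f$ be the junta, and replace each attribute by a block of $c$ copies. Form a DNF formula with two kinds of terms.

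- For each satisfying assignment to the $j$ attributes of $f$, and each choice of one copy in each of their blocks, include the corresponding term.
- Include the terms, at most $2cn$ of them, stating that two adjacent copies in a block differ.

On instances whose blocks are constant, this formula agrees with $f$.

Given an ordinary example of $f$, copy each of its values $c$ times. If the example is negative, mark every attribute. This is exact, because leaving any attribute free would allow a term of the second kind to be satisfied.

If the example is positive, mark one uniformly random copy in each block. Take the teacher's term to be the one formed by the marked copies in the junta's blocks. Given the instance and this term, relevant attributes are always marked. Each irrelevant attribute is marked with probability $0$ or $1/c\le\nu$.

The simulation needs no knowledge of $f$. A hypothesis for the formula, applied to copied instances, is a hypothesis for $f$ with the same error. ∎
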